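# Eigen-convergence of the entire spectrum of Gaussian kernelized graph Laplacian by heat semi-group comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the density-corrected Markov matrix built with the Gaussian kernel, of bandwidth parameter $\epsilon$, from $N$ random samples on a closed real-analytic $d$-dimensional submanifold of Euclidean space. For uniform samples and $N^{-2/d}(\log N)^5\le\epsilon\ll N^{-1/d}$, we prove that **all $N$ eigenvalues** of $-\epsilon^{-1}\log P$ converge, uniformly in relative error, to the first $N$ Laplace–Beltrami eigenvalues. For a non-uniform density we find the asymptotics of every eigenvalue, and convergence stops at the index $Np_{\min}\mathrm{Vol}(\mathcal M)$. This gives the logarithms of the condition number and the determinant of the kernel matrix, with sharp constants. The upper limit on $\epsilon$ is necessary on every analytic manifold, and the result fails for some $C^\infty$ manifolds. The proof combines an exponentially accurate comparison of the Gaussian kernel with the heat semi-group and an interpolation theorem for random points up to the Nyquist density.

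## 1 Introduction

Laplacian eigenmaps [BN] and diffusion maps [CL] rely on a kernel matrix reproducing the spectrum of the manifold from which the data are drawn. Rates for the low eigenvalues have been proved in many settings [BIK, CG, WR, GLV]. For the Gaussian kernel and a fixed number of eigenvalues, Cheng and Wu [CW] obtained the error
$$\mathrm{Err}:=\epsilon+\sqrt{\frac{\log N}{N\epsilon^{d/2}}}.$$
Their argument uses a property particular to this kernel: it is close to the heat kernel of the manifold.

We ask how much of the spectrum this property governs. The graph Laplacian $(I-P)/\epsilon$ has its eigenvalues below $1/\epsilon$. Only $o(\epsilon^{-d/2})$ of them can therefore approximate the eigenvalues $\mu_k$ of $-\Delta$, which is a vanishing fraction of $N$. If $P$ behaves like $e^{\epsilon\Delta}$, the remaining information is in its tiny eigenvalues, and one should study the eigenvalues $\lambda_k$ of $-\epsilon^{-1}\log P$.

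There are two obstacles. Entrywise comparison with the heat kernel leaves errors polynomial in $\epsilon$, while the eigenvalues of $P$ go down to $\exp(-c\epsilon N^{2/d})$. Also, matrix concentration stops at $k\approx N/\log N$. We overcome both, with the following results on analytic manifolds.

- **Every eigenvalue converges.** For uniform samples and
$$N^{-2/d}(\log N)^5\le\epsilon=o(N^{-1/d}),\tag{1}$$
we have $\max_{2\le k\le N}|\lambda_k/\mu_k-1|=o(1)$ with high probability.

- **A general density obeys a water-filling law.** Define $\beta_k\in(0,p_{\max}]$ by
$$\Phi(\beta_k)=\frac kN,\qquad \Phi(\beta):=\int_{\mathcal M}\min(p,\beta)\,dV.\tag{2}$$
Then $\lambda_k/\mu_k=(N\beta_k\mathrm{Vol}(\mathcal M)/k)^{2/d}+o(1)$, uniformly in $2\le k\le N$.

- **The Gaussian operator matches the heat semi-group to exponential precision.** In the order of quadratic forms, for $1\le\ell\le c/\epsilon$,
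$$e^{-C\epsilon\ell^2}(e^{\epsilon\Delta}+e^{-\ell})\preceq K_\epsilon+e^{-\ell}\preceq e^{C\epsilon\ell^2}(e^{\epsilon\Delta}+e^{-\ell}).$$
Thus $K_\epsilon$ reproduces $o(\epsilon^{-d})$ Laplace eigenvalues, the square of the usual number. Extrinsic curvature prevents any improvement.

Section 2 collects preliminaries. Sections 3–5 prove these statements, Section 6 shows that their assumptions are needed, and Section 7 discusses what remains open.

**Notations.** $\sigma_k(T)$ is the $k$-th largest eigenvalue of $T$. Unmarked norms and inner products of functions are those of $L^2(\mathcal M,dV)$. We write $A=-\Delta$, $Q_t=e^{-tA}$, $\rho_Xf=(f(x_i))_{i\le N}$, and $c_d=(2\pi)^{-d}|\{\xi\in\mathbb R^d:|\xi|\le1\}|$. Constants $c,C$ depend on $\mathcal M$, $p$ and any parameters declared fixed. "W.h.p." means with probability at least $1-N^{-9}$ for large $N$. Each individual concentration event below can be given failure probability $N^{-12}$ by enlarging constants.

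**Table 1.** Summary of results.

| Result | Statement | Range of $k$ | Manifold |
|---|---|---|---|
| Comparison of $K_\epsilon$ and $Q_\epsilon$ | Thm. 3.1 | $k\lesssim\epsilon^{-d}$ | analytic* |
| Eigenvalue rate | Thm. 4.1 | $k\lesssim\min(\epsilon^{-d},N/\log N)$ | analytic* |
| Entire spectrum | Thm. 5.5 | $k\le N$ | analytic |
| Necessary and sufficient condition | Thm. 6.1 | $k\le N$ | analytic |
| Counterexample | Prop. 6.3 | | $C^\infty$ |

\*Also on $C^\infty$ manifolds, with $(\epsilon^{-1}\log\epsilon^{-1})^{d/2}$ in place of $\epsilon^{-d}$.

### 1.1 Overview of main results

#### 1.1.1 Set-up and assumptions

**Assumption 1.**

(A1) $\mathcal M$ is a compact connected $d$-dimensional $C^\infty$ submanifold of $\mathbb R^m$ without boundary.

(A2) The points $x_1,\dots,x_N$ are i.i.d. with a positive density $p\in C^\infty(\mathcal M)$, whose minimum and maximum are $p_{\min}$ and $p_{\max}$.

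(A3) $\mathcal M$ is a real-analytic submanifold.

We assume (A1) and (A2) throughout, and (A3) where stated. Put
$$K_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t},\qquad W_{ij}=K_\epsilon(x_i,x_j),\qquad \tilde W=D^{-1}WD^{-1},\qquad P=\tilde D^{-1}\tilde W,$$
where $D$ and $\tilde D$ are the diagonal matrices of row sums of $W$ and $\tilde W$. The eigenvalues of $P$ lie in $(0,1]$, and we set
$$\lambda_k=-\epsilon^{-1}\log\sigma_k(P),\qquad 1\le k\le N.$$
The density-corrected graph Laplacian of [CL, CW] has the eigenvalues $(1-e^{-\epsilon\lambda_k})/\epsilon$.

#### 1.1.2 Eigenvalue UB/LB and band-limited interpolation

For low eigenvalues, the upper bound (UB) follows by sampling eigenfunctions, and the lower bound (LB) is the harder half. For $k$ comparable to $N$ the roles change.

The LB becomes deterministic. Functions in the reproducing kernel space of $K_\epsilon$ are almost band-limited, and Weyl's law limits how many of them fit in a region.

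The UB requires an interpolant at every sample point, with bandwidth only $1+o(1)$ times the Nyquist bandwidth. A dimension count gives such an interpolant with positive probability. At a slightly lower density, we make that probability overwhelming by discarding $O(\log N)$ points, which are then restored at negligible cost.

#### 1.1.3 Road-map of analysis

- Step 0. Compare $K_\epsilon$ with $Q_\epsilon$ as quadratic forms.
- Step 1. Obtain rates for $k\lesssim N/\log N$ by concentration.
- Step 2. Prove the LB for large $k$ by a trace bound.
- Step 3. Prove the UB for large $k$ by band-limited interpolation.

### 1.2 More related works

Recent analyses of graph Laplacian spectra include [AV, Wa, GLV, Di, BP]. Several of them let the index grow, within the range $\epsilon\mu_k\lesssim1$ described above. The logarithm of $P$ appears in [WR] for fixed eigenvalues. The case $\epsilon\mu_k\le1$ of Theorem 4.1 is of this known type, and we prove it only for completeness.

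Relative bounds between a kernel matrix and its integral operator are developed in [Br, SW]. For smooth kernels, eigenvalue decay is studied in [Wi, Be, AP], the flat limit at fixed $N$ in [BU], and the smallest eigenvalue, in terms of the separation distance, in [Sc]. We know of no earlier result that identifies the eigenvalues of a random Gaussian kernel matrix with those of $\Delta$ at indices comparable to $N$.

Three ideas below are borrowed. Identity (13) is the computation behind Huisken's monotonicity formula [Hu]. The trace argument of Step 2 is Landau's [La]. Lemma 5.3 is a Poisson version of an inequality of Talagrand for two product measures [Ta, §2.3]. The saturation in (2) also resembles that of discrete orthogonal polynomials [DS].

## 2 Preliminaries

### 2.1 Graph and manifold Laplacians

The matrix $P$ is similar to $SWS$, where $S$ is diagonal with $S_i^{-2}=D_i^2\tilde D_i$. By the min-max principle,
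$$\min_iS_i^2\le\sigma_k(SWS)/\sigma_k(W)\le\max_iS_i^2,\tag{3}$$
and the same holds for any diagonal scaling of a positive definite matrix. Since $W_{ii}\le S_i^{-2}\le N^2W_{ii}$, every set of distinct points satisfies
$$|\epsilon\lambda_k+\log\sigma_k(W)|\le C\log(N/\epsilon).\tag{4}$$

Let $A\psi_k=\mu_k\psi_k$, with $0=\mu_1<\mu_2\le\cdots$ and $\psi_k$ orthonormal. We use Weyl's law in its pointwise form [Ho]: uniformly in $x$,
$$\sum_{\mu_j\le\mu}\psi_j(x)^2=(c_d+o(1))\mu^{d/2},\qquad \mu_k=(1+o(1))\Big(\frac{k}{c_d\mathrm{Vol}(\mathcal M)}\Big)^{2/d}.\tag{5}$$
By Cauchy–Schwarz, it implies
$$\|f\|_\infty^2\le C\mu^{d/2}\|(1+A/\mu)^{d/2}f\|^2,\qquad\mu\ge1.\tag{6}$$

### 2.2 Gaussian kernel on $\mathcal M$

We also write $K_t$ for the integral operator on $L^2(\mathcal M)$. With $\hat u(\xi)=\int_{\mathcal M}ue^{-i\xi\cdot x}dV$ and $\gamma_t=(4\pi t)^{-d/2}(t/\pi)^{m/2}$,
$$\langle u,K_tu\rangle=\gamma_t\int_{\mathbb R^m}e^{-t|\xi|^2}|\hat u(\xi)|^2d\xi.\tag{7}$$
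So $K_t$ is positive and injective. Its reproducing kernel Hilbert space is $\mathcal H_t=K_t^{1/2}L^2$, with $\|K_t^{1/2}u\|_{\mathcal H_t}=\|u\|$. For $t\le1$, Schur's test applied to the kernel $(1+tA_x)^n(1+tA_y)^nK_t$ gives
$$\|K_t\|\le C,\qquad\|(1+tA)^nf\|\le C_n\|f\|_{\mathcal H_t}.\tag{8}$$

We use two general facts from [Ar]. Restriction to a subset does not increase a reproducing kernel norm. The norm of a product $fg$, for the product of two kernels, is at most the product of the norms of $f$ and $g$.

**Lemma 2.1.** There is a smooth periodic map $F:\mathbb R^m\to\mathbb R^m$ such that, at each $x\in\mathcal M$, $F(x)=0$ and $DF(x)$ is the orthogonal projection onto the normal space. Under (A3), $F$ can be taken real-analytic.

*Proof.* Place $\mathcal M$ in a large flat torus. Near $\mathcal M$, let $F_0(x)$ be $x$ minus its nearest point on $\mathcal M$. This map has both properties, and a cutoff settles the smooth case.

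Cartan's Theorem B [Ca] states that coherent analytic sheaves on a closed real-analytic submanifold of Euclidean space, such as a torus, have vanishing first cohomology. Applied to the square of the ideal sheaf of $\mathcal M$, it gives a global analytic $F$ such that $F-F_0$ vanishes to second order on $\mathcal M$. ∎

The second fundamental form is $\mathrm{II}(v,v)=-D^2F[v,v]$, and we denote its trace by $\mathbf H$. For $x,y\in\mathcal M$, Taylor's formula shows that the part of $x-y$ normal at $x$ is
$$\mathbf n(x,y)=\int_0^1(1-s)\,D^2F((1-s)x+sy)[x-y,x-y]\,ds.\tag{9}$$

Let $\mathcal A$ be the unital algebra generated by the components of $\partial^\alpha F(x)$ and of $\int_0^1w(s)\partial^\alpha F((1-s)x+sy)ds$, with $w$ polynomial. It contains the components of $\mathbf H(x)$. Expanding $F$ in a Fourier series, each $b\in\mathcal A$ can be written as
$$b(x,y)=\int e^{i(\omega\cdot x+\omega'\cdot y)}d\tau_b(\omega,\omega'),\tag{10}$$
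where $|\tau_b|$ has finite moments of all orders. Under (A3), $\int e^{\varrho(|\omega|+|\omega'|)}d|\tau_b|<\infty$ for some $\varrho>0$ depending only on $F$.

**Lemma 2.2 (Concentration).** Let $\xi_i$ be i.i.d. vectors in a separable Hilbert space, with $\|\xi_i\|^2\le M$ and $\Sigma=\mathbb E\,\xi_i\otimes\xi_i\preceq I$. Put $G=N^{-1}\sum_{i\le N}\xi_i\otimes\xi_i$.

1) [Ol, Lemma 1] For $0<s\le1$, $\Pr(\|G-\Sigma\|\ge s)\le4N^2e^{-Ns^2/24M}$.

2) [Tr, Lemmas 3.4 and 5.8] If the dimension is $j$ and $\Sigma=I$, then $\mathbb E\operatorname{Tr}e^{-NG/M}\le je^{-(1-1/e)N/M}$.

## 3 Heat semi-group comparison in Step 0

Under (A3), put $\ell_*=c_0/\epsilon$, with $c_0>0$ a small constant. Without (A3), put $\ell_*=M\log(1/\epsilon)$, with $M$ fixed and arbitrary.

**Theorem 3.1.** There is $C_0$ such that, for small $\epsilon$ and all $1\le\ell\le\ell_*$,
$$e^{-C_0\epsilon\ell^2}(Q_\epsilon+e^{-\ell})\preceq K_\epsilon+e^{-\ell}\preceq e^{C_0\epsilon\ell^2}(Q_\epsilon+e^{-\ell}).\tag{11}$$
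Consequently, whenever $2(1+\epsilon\mu_k)\le\ell_*$,
$$|\log\sigma_k(K_\epsilon)+\epsilon\mu_k|\le C\epsilon(1+\epsilon\mu_k)^2.\tag{12}$$

Decreasing $c_0$ does not affect $C_0$, so we may assume $C_0\epsilon\ell_*\le1/2$. The proof rests on one estimate in the norm
$$\|u\|_{t,\ell}^2=\langle u,K_tu\rangle+e^{-\ell}\|u\|^2.$$

**Lemma 3.2.** Fix $b\in\mathcal A$ and a multi-index $\alpha$. For $0<t\le\epsilon$, $1\le\ell\le\ell_*$ and $u\in L^2$,
$$\Big|\iint b(x,y)(x-y)^\alpha K_t(x,y)\bar u(x)u(y)\,dV\,dV\Big|\le C(t\ell)^{|\alpha|/2}\|u\|_{t,\ell}^2.$$

*Proof.* By (7) and (8) at time $t/2$, for every $\omega\in\mathbb R^m$,
$$\gamma_t\int e^{-t|\xi-\omega|^2/2}|\hat u|^2d\xi\le C\|u\|^2.$$

First let $b=1$. The factor $(x-y)^\alpha$ replaces the weight in (7) by its derivative. Splitting at $t|\xi|^2=4\ell$ gives
$$|\partial^\alpha_\xi e^{-t|\xi|^2}|\le Ct^{|\alpha|/2}(1+t|\xi|^2)^{|\alpha|/2}e^{-t|\xi|^2}\le C(t\ell)^{|\alpha|/2}\big(e^{-t|\xi|^2}+e^{-\ell}e^{-t|\xi|^2/2}\big).$$
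By Cauchy–Schwarz, the bilinear form with kernel $(x-y)^\alpha K_t$ has norm at most $C(t\ell)^{|\alpha|/2}$ with respect to $\|\cdot\|_{t,\ell}$.

Next we claim that
$$\|e^{i\omega\cdot x}u\|_{t,\ell}\le C\min\big(e^{2\sqrt{t\ell}|\omega|},e^{\ell/2}\big)\|u\|_{t,\ell}.$$
The second bound follows from $\|K_t\|\le C$, and it implies the first when $t|\omega|^2\ge\ell$. When $t|\omega|^2\le\ell$, split at $t|\xi-\omega|^2=2\ell$ to get
$$e^{-t|\xi-\omega|^2}\le e^{4\sqrt{t\ell}|\omega|}e^{-t|\xi|^2}+e^{-\ell}e^{-t|\xi-\omega|^2/2}.$$
Integrating against $\gamma_t|\hat u|^2$ proves the claim.

Finally, insert (10). Under (A3), the minimum in the claim is at most $e^{\varrho|\omega|}$ once $c_0\le\varrho^2/4$. In the smooth case it is bounded for $|\omega|\le\epsilon^{-1/4}$, and it is at most $\epsilon^{-M/2}\le|\omega|^{2M}$ otherwise. In both cases the integral against $|\tau_b|$ is bounded uniformly. ∎

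*Proof of Theorem 3.1.* We have
$$\Delta_x|x-y|^2=2d+2\mathbf H\cdot(x-y),\qquad |\nabla_x|x-y|^2|^2=4(|x-y|^2-|\mathbf n|^2).$$
Therefore
$$(\partial_t-\Delta_x)K_t(x,y)=\Big(\frac{|\mathbf n|^2}{4t^2}+\frac{\mathbf H(x)\cdot\mathbf n}{2t}\Big)K_t(x,y)=:R_t(x,y).\tag{13}$$
By (9), the bracket is a finite sum of terms $t^{-|\alpha|/2}b(x,y)(x-y)^\alpha$, with $b\in\mathcal A$ and $|\alpha|\in\{2,4\}$. Lemma 3.2 gives $|\langle u,R_tu\rangle|\le C_0\ell^2\|u\|_{t,\ell}^2$.

For smooth real $u$, set $u_t=Q_{(\epsilon-t)/2}u$ and
$$\phi(t)=\langle u_t,K_tu_t\rangle+e^{-\ell}\|u\|^2.$$
The terms containing $\Delta$ cancel on differentiation, so $\phi'=\langle u_t,R_tu_t\rangle$. Since $\|u_t\|\le\|u\|$, we get $|\phi'|\le C_0\ell^2\phi$. The endpoint values are
$$\phi(0+)=\langle u,(Q_\epsilon+e^{-\ell})u\rangle,\qquad\phi(\epsilon)=\langle u,(K_\epsilon+e^{-\ell})u\rangle.$$
This proves (11).

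For positive numbers $a,b,r$, direct rearrangement shows that
$$\Big|\log\frac{a+r}{b+r}\Big|\le\theta\ \text{ and }\ r\le e^{-\theta}b\quad\Longrightarrow\quad\Big|\log\frac ab\Big|\le2\theta.\tag{14}$$
The min-max principle, (11) with $\ell=2(1+\epsilon\mu_k)$, and (14) give (12). ∎

The theorem implies that functions in $\mathcal H_\epsilon$ are almost band-limited.

**Lemma 3.3.** Let $f\in\mathcal H_\epsilon$. For $1\le\ell\le\ell_*$,
$$\|\mathbf 1_{\{\epsilon A>\ell\}}f\|^2\le2e^{-\ell+C_0\epsilon\ell^2}\|f\|_{\mathcal H_\epsilon}^2.\tag{15}$$
For $1\le\ell\le\ell_*/4$ and fixed $n$,
$$\|(1+\epsilon A/\ell)^nf\|^2+(\epsilon/\ell)^{d/2}\|f\|_\infty^2\le C\big(\|f\|^2+e^{-\ell}\|f\|_{\mathcal H_\epsilon}^2\big).\tag{16}$$

*Proof.* For an orthogonal projection $\Pi$, we have $\|\Pi K_\epsilon^{1/2}\|^2=\|\Pi K_\epsilon\Pi\|$. So (11) gives (15).

Let $g=\mathbf 1_{\{\epsilon A>4\ell\}}f$. By (15) and (8),
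$$\|(1+\epsilon A)^ng\|^2\le\|g\|\,\|(1+\epsilon A)^{2n}f\|\le Ce^{-\ell}\|f\|_{\mathcal H_\epsilon}^2.$$
Also $\|(1+\epsilon A/\ell)^n(f-g)\|\le5^n\|f\|$. This bounds the first term in (16), and (6) bounds the second. ∎

## 4 Eigenvalue rates in Step 1

**Theorem 4.1.** Suppose $\epsilon\to0$ and $N\epsilon^{d/2}/\log N\to\infty$. W.h.p., for all $2\le k\le cN/\log N$ with $\epsilon\mu_k\le\ell_*/16$,
$$\Big|\frac{\lambda_k}{\mu_k}-1\Big|\le C\Big(\epsilon+\epsilon^2\mu_k+\frac1{1+\epsilon\mu_k}\sqrt{\frac{(k+\epsilon^{-d/2})\log N}{N}}\Big).$$

For fixed $k$ this is the rate $\mathrm{Err}$ of [CW]. The low range is covered by the next lemma, which is proved in Appendix A.

**Lemma 4.2.** Under the same conditions, w.h.p.,
$$D_i=Np(x_i)(1+O(\mathrm{Err})),\qquad D_i\tilde D_i=1+O(\mathrm{Err})\qquad\text{for all }i,$$
and $|\lambda_k-\mu_k|\le C\,\mathrm{Err}\,\mu_k$ whenever $\epsilon\mu_k\le1$.

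*Proof of Theorem 4.1.* We may assume $\epsilon\mu_k\ge1$. Put $\ell=4\epsilon\mu_k$ and $\varphi_x=K_\epsilon(x,\cdot)$. On $\mathcal H_\epsilon$, consider
$$T=\int\varphi_x\otimes\varphi_x\,dV(x),\qquad T_N=\frac1N\sum_i\frac{\varphi_{x_i}\otimes\varphi_{x_i}}{p(x_i)}.$$
The operator $T$ has the eigenvalues of $K_\epsilon$. The nonzero eigenvalues of $T_N$ are those of the matrix with entries $W_{ij}/(N\sqrt{p(x_i)p(x_j)})$. By (3) and Lemma 4.2,
$$\sigma_j(P)=(1+O(\mathrm{Err}))\,\sigma_j(T_N),\qquad j\le N.\tag{17}$$

By (16), the vectors $\xi_i=p(x_i)^{-1/2}(T+e^{-\ell})^{-1/2}\varphi_{x_i}$ have squared norm at most $C(\ell/\epsilon)^{d/2}\le Ck$. Apply Lemma 2.2 1) with $s=C\sqrt{k\log N/N}\le1/2$. It gives
$$(1-s)(T+e^{-\ell})\preceq T_N+e^{-\ell}\preceq(1+s)(T+e^{-\ell}).$$
Combine this with (11), and use (14) with $\theta=C_0\epsilon\ell^2+2s\le3\ell/4$. The result is
$$|\log\sigma_k(T_N)+\epsilon\mu_k|\le C(\epsilon^3\mu_k^2+s).$$
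Insert (17), divide by $\epsilon\mu_k$, and take a union bound over $k$. ∎

## 5 Steps 2–3 and eigen-convergence of the entire spectrum

### 5.1 Step 2: eigenvalue LB

**Proposition 5.1.** Assume (A3), and fix a closed set $U\subset\mathcal M$. Suppose $\epsilon\ge N^{-2/d}$, $\ell/\log N\to\infty$ and $\epsilon\ell\to0$. The kernel matrix of any set of at most $N$ points in $U$ has at most
$$(c_d\mathrm{Vol}(U)+o(1))(\ell/\epsilon)^{d/2}$$
eigenvalues $\ge e^{-\ell}$. The $o(1)$ does not depend on the points.

*Proof.* Let $E\subset\mathcal H_\epsilon$ be spanned by the functions $\sum_iv_iK_\epsilon(x_i,\cdot)$, where $v$ runs over the eigenvectors in question. We must bound $\dim E$. Every $f\in E$ satisfies $\sum_if(x_i)^2\ge e^{-\ell}\|f\|_{\mathcal H_\epsilon}^2$.

Fix $r,\eta>0$, and let $U_r$ be the set of points of $\mathcal M$ within Euclidean distance $r$ of $U$. Define
$$\chi(x)=\sum_ie^{-\ell|x-x_i|^2/r^2},\qquad\frac1{\epsilon'}=\frac1\epsilon+\frac{4\ell}{r^2},$$
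so that $\epsilon'/\epsilon\to1$. Take $f\in E$ with $\|f\|_{\mathcal H_\epsilon}=1$, and let $g=\chi f$. The product rule for reproducing kernels gives $\|g\|_{\mathcal H_{\epsilon'}}\le N$.

Since $\chi(x_i)\ge1$, we have $\|g\|_\infty^2\ge e^{-\ell}/N$. Then (16), at level $2\ell$ and bandwidth $\epsilon'$, gives $\|g\|^2\ge N^{-C}e^{-\ell}$.

Outside $U_r$ we have $g^2\le N^3e^{-2\ell}$. With $\Pi=\mathbf 1_{\{\epsilon'A\le(1+\eta)\ell\}}$, (15) gives $\|g-\Pi g\|^2\le e^{-(1+\eta-o(1))\ell}$. Both bounds are $o(\|g\|^2)$. Hence
$$\langle g,\Pi\mathbf 1_{U_r}\Pi g\rangle\ge(1-o(1))\|g\|^2\qquad\text{for all }g\in\chi E.$$
As $\chi>0$, the space $\chi E$ has the dimension of $E$. By (5),
$$(1-o(1))\dim E\le\operatorname{Tr}(\Pi\mathbf 1_{U_r}\Pi)=(c_d+o(1))\mathrm{Vol}(U_r)\big((1+\eta)\ell/\epsilon\big)^{d/2}.$$
Let $r$ and $\eta$ tend to zero. ∎

### 5.2 Step 3: eigenvalue UB

Write
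$$L(\beta)=\epsilon(N\beta/c_d)^{2/d}.$$
We consider $c(\log N)^{-5/4}\le\beta\le p_{\max}$. In this range, (1) gives $L(\beta)\ge c(\log N)^{5/2}$ and $\epsilon L(\beta)\to0$.

**Proposition 5.2.** Assume (1) and fix $\eta>0$. Keep each $x_i$ independently with probability $\min(1,\beta/p(x_i))$, and let $W_I$ be the kernel matrix of the kept points. For large $N$, uniformly in $\beta$, with probability at least $1-N^{-12}$,
$$W_I\succeq e^{-(1+\eta)L(\beta)}.$$

The proof follows two lemmas on Poisson processes. Let $X_\rho$ be the Poisson process of intensity $\rho$ on a ball $B\subset\mathbb R^d$ centered at $0$.

**Lemma 5.3.** Let $\mathcal D$ be a nonempty measurable family of finite subsets of $B$, closed under taking subsets. Let $J(X)$ be the least number of points whose removal puts $X$ in $\mathcal D$. For $0<\rho<\rho'$,
$$\mathbb E\,(\rho'/\rho)^{J(X_\rho)}\le1/\Pr(X_{\rho'}\in\mathcal D).$$

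*Proof.* Put $h_s(Y)=\Pr(Y\cup X_s\in\mathcal D)$, which is positive exactly when $Y\in\mathcal D$. For such $Y$, let $q(y)=h_s(Y\cup\{y\})/h_s(Y)\in[0,1]$. Differentiating in the intensity gives
$$\partial_s\log h_s(Y)=-\int_B(1-q(y))\,dy.$$

Let the points of $X_\rho$ arrive at rate $\rho\,dy\,dt$ during $t\in[0,1]$, and set $s=\rho'(1-t)$. Start with $Y_0=\emptyset$. Add an arriving point $y$ to $Y_t$ if $q(y)\ge\rho/\rho'$, and reject it otherwise. Then $Y_t\in\mathcal D$ at all times.

Let $J_t$ count the rejections, and put $Z_t=(\rho'/\rho)^{J_t}/h_s(Y_t)$. This process is dominated by the integrable variable $e^{\rho'|B|}(\rho'/\rho)^{\#X_\rho}$. Its drift is
$$Z_t\int_B\Big[\rho\Big(\min\Big(\frac1q,\frac{\rho'}\rho\Big)-1\Big)-\rho'(1-q)\Big]dy.$$
The integrand equals $(1-q)(\rho/q-\rho')$ if $q\ge\rho/\rho'$, and $\rho'q-\rho$ otherwise. It is never positive, so $\mathbb EZ_1\le Z_0$. Finally, $Z_1=(\rho'/\rho)^{J_1}$ and $J_1\ge J(X_\rho)$. ∎

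Let $PW_R$ be the space of real functions in $L^2(\mathbb R^d)$ with Fourier transform supported in $\{|\xi|\le R\}$.

**Lemma 5.4.** Suppose $\rho<c_dR^d$. There are $c,C>0$, independent of $B$, with the following property. For every $J\ge0$, with probability at least $1-Ce^{-cJ}$, some $h\in PW_R$ with $h(0)=1$ and $\|h\|_{L^2}\le C$ vanishes at all but at most $J$ points of $X_\rho$.

*Proof.* Put $b=c_dR^d$ and fix $\rho'\in(\rho,b)$. Let $\pi_y$ be the reproducing kernel of $PW_R$ at $y$, so $\|\pi_y\|^2=b$. For finite $X$, let $\Pi_X$ project onto $\mathrm{span}\{\pi_y:y\in X\}$. Expanding in an orthonormal basis of this span gives
$$\int_{\mathbb R^d}\|\Pi_X\pi_y\|^2dy\le\#X.$$

Let $X$ be Poisson of intensity $\rho'$ on all of $\mathbb R^d$, and let $B'$ be another centered ball. For $y\in B'$ we have $y+B\subset B+B'$. By stationarity,
$$|B'|\,\mathbb E\|\Pi_{X\cap B}\pi_0\|^2\le\mathbb E\int\|\Pi_{X\cap(B+B')}\pi_y\|^2dy\le\rho'|B+B'|.$$
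Letting $B'$ grow gives $\mathbb E\|\Pi_{X_{\rho'}}\pi_0\|^2\le\rho'$.

The residual $r(X)=b-\|\Pi_X\pi_0\|^2$ lies in $[0,b]$ and decreases when points are added. So $\mathcal D=\{X:r(X)\ge(b-\rho')/2\}$ is closed under taking subsets, and
$$\Pr(X_{\rho'}\in\mathcal D)\ge(b-\rho')/2b.$$
For $X\in\mathcal D$, the function $h=(\pi_0-\Pi_X\pi_0)/r(X)$ vanishes on $X$, has $h(0)=1$, and has $\|h\|_{L^2}^2=1/r(X)$. Lemma 5.3 and Markov's inequality finish the proof. ∎

*Proof of Proposition 5.2.* Fix $\rho>1$ close to $1$ and $\delta>0$ small, and define $R$ by $c_dR^d=\rho^2$. Put $n=N\beta$. Except with probability $CN^{-18}$, all pairwise distances in the sample exceed $N^{-20}$.

Condition on a kept point $x_i$. Use orthogonal coordinates $x=(y,z)$ with origin $x_i$ and with $y$ tangent to $\mathcal M$. Choose $r\le1$, independent of $x_i$, so that $\mathcal M\cap\{|x|<r\}$ is a graph over the $y$-plane with volume density at most $\sqrt\rho$ and with $|y|\ge|x|/2$.

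Except with probability $e^{-cN}$, the other kept points can be coupled to lie in a Poisson process of intensity $\sqrt\rho\,N\min(p,\beta)$. The points $n^{1/d}y_j$ with $|x_j|<r$ then lie in a Poisson process of constant intensity $\rho$ on a ball. Apply Lemma 5.4 with $J=\lceil C\log N\rceil$, so that it fails with probability at most $N^{-14}$. Let $h$ be the resulting function, and let $\mathcal E$ index the kept points with $0<|x_j|<r$ at which $h(n^{1/d}y_j)\ne0$. Set
$$q(y)=h(n^{1/d}y)\prod_{j\in\mathcal E}\frac{\sin\big((y_j-y)\cdot y_j/|y_j|\big)}{\sin|y_j|},\qquad f_i(x)=q(y)e^{-\delta|x|^2/4\epsilon}.$$
Then $f_i(x_i)=1$, and $f_i$ vanishes at every other kept point with $|x|<r$.

We can write $q(y)=\int e^{i\xi\cdot y}d\tau(\xi)$. The measure $\tau$ has total variation at most $C(CN^{20})^J=e^{O(\log^2N)}$, and it is supported in $|\xi|\le\Lambda:=Rn^{1/d}+J$. Since $1/\epsilon\ge N^{1/d}$, it follows that $|f_i|\le1/2N$ on $|x|\ge r$.

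For the kernel $K_\epsilon$ on $\mathbb R^m$, the squared norm of $f$ is proportional to $\int|\hat f(\zeta)|^2e^{\epsilon|\zeta|^2}d\zeta$. Evaluating this Gaussian integral and restricting to $\mathcal M$ gives
$$\|e^{i\xi\cdot y}e^{-\delta|x|^2/4\epsilon}\|_{\mathcal H_\epsilon}^2\le C_\delta\exp\frac{\epsilon|\xi|^2}{1-\delta/2}.$$
Now $\epsilon\Lambda^2=(\rho^{4/d}+o(1))L(\beta)$ and $\log^2N=o(L(\beta))$. For suitable $\rho$ and $\delta$, Minkowski's inequality therefore gives $\|f_i\|_{\mathcal H_\epsilon}^2\le e^{(1+\eta/2)L(\beta)}$.

By a union bound, such a function exists for every kept $i$. The matrix $\Gamma=(f_i(x_j))_{i,j\in I}$ is within $1/2$ of the identity in operator norm. The reproducing property gives, for every vector $v$,
$$\tfrac14|v|^2\le|\Gamma v|^2\le N\max_i\|f_i\|_{\mathcal H_\epsilon}^2\;v^TW_Iv.$$
The factor $4N$ is absorbed by $e^{\eta L(\beta)/2}$. ∎

### 5.3 Eigen-convergence

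**Theorem 5.5 (Entire spectrum).** Assume (A1)–(A3) and (1), and define $\beta_k$ by (2). W.h.p.,
$$\max_{2\le k\le N}\left|\frac{\lambda_k}{\mu_k}-\Big(\frac{N\beta_k\mathrm{Vol}(\mathcal M)}k\Big)^{2/d}\right|=o(1).$$
The subtracted term equals $1$ exactly when $k\le Np_{\min}\mathrm{Vol}(\mathcal M)$. In particular, for uniform $p$,
$$\max_{2\le k\le N}\Big|\frac{\lambda_k}{\mu_k}-1\Big|=o(1).$$

*Proof.* We have $\Phi(\beta)\le\beta\mathrm{Vol}(\mathcal M)$, with equality exactly when $\beta\le p_{\min}$. This proves the second assertion. Also $\Phi(\beta)\ge\beta/p_{\max}$ on $[0,p_{\max}]$, so $\beta_k$ is comparable to $k/N$.

Put $k_0=N(\log N)^{-5/4}$. Theorem 4.1 covers $k\le k_0$. By (4) and (5), it remains to show that
$$-\log\sigma_k(W)=(1+o(1))L(\beta_k),\qquad k_0\le k\le N.\tag{18}$$

The function $\Phi$ is continuous and strictly increasing on $[0,p_{\max}]$, and linear near $0$. So for each fixed $\eta>0$ there is $\eta'>0$ with
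$$\Phi(\beta)\ge(1+\eta')\Phi(\beta/(1+\eta)),\qquad0<\beta\le p_{\max}.\tag{19}$$

*LB.* Let $n(\beta)$ count the eigenvalues of $W$ that are at least $e^{-L(\beta)}$. We claim that $n(\beta)\le(1+o(1))N\Phi(\beta)$, uniformly over the range of Section 5.2. For $\beta\le p_{\min}$, this is Proposition 5.1 with $U=\mathcal M$.

For fixed $\beta\in[p_{\min},p_{\max}]$, delete the points outside $U=\{p\ge\beta\}$. Interlacing, Proposition 5.1 and Hoeffding's inequality give
$$n(\beta)\le\#\{i:p(x_i)<\beta\}+N\beta\mathrm{Vol}(U)+o(N)=N\Phi(\beta)+o(N).$$
Monotonicity of $n$ and continuity of $\Phi$ make this uniform, which proves the claim. By (19), $n(\beta_k/(1+\eta))<k$. Thus $-\log\sigma_k(W)\ge L(\beta_k/(1+\eta))$.

*UB.* Apply Proposition 5.2 with $\beta=\min((1+\eta)\beta_k,p_{\max})$. If $\beta=p_{\max}$, all points are kept. Otherwise the expected number kept is at least $(1+\eta')k$, by (19), so at least $k$ are kept except with probability $e^{-ck}$. Interlacing gives $-\log\sigma_k(W)\le(1+\eta)L((1+\eta)\beta_k)$. Take a union bound over $k$.

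Letting $\eta\to0$ proves (18). ∎

**Corollary 5.6.** Under the same assumptions, w.h.p.,
$$\log\frac{\sigma_1(W)}{\sigma_N(W)}=(1+o(1))\,\epsilon\Big(\frac{Np_{\max}}{c_d}\Big)^{2/d},$$
$$-\log\det W=(1+o(1))\,\frac d{d+2}\,c_d^{-2/d}\,\epsilon\int_{\mathcal M}(Np)^{1+2/d}dV.$$

*Proof.* The first formula is (18) at $k=N$, since $\log\sigma_1(W)=O(\log N)$. For the second, the indices $k<k_0$ contribute $o(\epsilon N^{1+2/d})$. Sum (18) over the other indices, and use
$$\int_0^{p_{\max}}\beta^{2/d}d\Phi(\beta)=\int_0^{p_{\max}}\beta^{2/d}\mathrm{Vol}\{p>\beta\}\,d\beta=\frac d{d+2}\int p^{1+2/d}dV.\qquad∎$$

Thus $-\epsilon^{-1}\log\det W$ is asymptotic to the Thomas–Fermi kinetic energy of the density $Np$.

The comparison theorem also locates the eigenvectors in frequency.

**Proposition 5.7.** Assume (A3) and $\epsilon\ge N^{-2/d}$, and fix $\eta\in(0,1)$. Let $Wv=e^{-\ell}v$ with $|v|=1$, where $\ell/\log N\to\infty$ and $\epsilon\ell\to0$. For large $N$ and any point cloud:

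1) $v$ is within $e^{-\eta\ell/4}$ of $\mathrm{span}\{\rho_X\psi_j:\epsilon\mu_j\le(1+\eta)\ell\}$.

2) $|v^T\rho_X\psi_j|\le e^{-\eta\ell/4}$ whenever $\epsilon\mu_j\le(1-\eta)\ell$.

*Proof.* Suppose $\|r\|\le e^{-\eta\ell/3}$ and $\|(1+\epsilon A)^nr\|\le C_ne^\ell$ for every $n$. Interpolating between these bounds with $n$ large, and using (6), gives $|\rho_Xr|\le e^{-0.3\eta\ell}$.

For 1), the function $f=e^\ell\sum_iv_iK_\epsilon(x_i,\cdot)$ has $\rho_Xf=v$ and $\|f\|_{\mathcal H_\epsilon}^2=e^\ell$. By (8) and (15), the observation applies to $r=\mathbf 1_{\{\epsilon A>(1+\eta)\ell\}}f$.

For 2), let $g=K_\epsilon(K_\epsilon+e^{-2\ell})^{-1}\psi_j$ and $r=\psi_j-g$. Inverting (11) gives
$$\|g\|_{\mathcal H_\epsilon}^2+e^{2\ell}\|r\|^2=\langle\psi_j,(K_\epsilon+e^{-2\ell})^{-1}\psi_j\rangle\le e^{(1-\eta+o(1))\ell}.$$
The observation applies to $r$, and $|v^T\rho_Xg|\le e^{-\ell/2}\|g\|_{\mathcal H_\epsilon}$. ∎

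## 6 Necessity of the assumptions

### 6.1 Bandwidth and density

**Theorem 6.1.** Assume (A1)–(A3), $\epsilon\to0$ and $\epsilon\ge N^{-2/d}(\log N)^5$. Then $\max_{2\le k\le N}|\lambda_k/\mu_k-1|\to0$ in probability if and only if $p$ is uniform and $\epsilon N^{1/d}\to0$.

The obstruction at larger bandwidth is curvature. Let $\kappa^2$ be the average of $|\mathrm{II}(\theta,\theta)|^2$ over the unit tangent bundle. It is positive, because a closed submanifold of $\mathbb R^m$ is not totally geodesic. Put $\Lambda_j=-\epsilon^{-1}\log\sigma_j(K_\epsilon)$.

**Proposition 6.2.** Assume (A3). Let $\epsilon\to0$ and $\epsilon^2\mu_k\to a$, where $a>0$ is small and fixed. Then, with an implied constant independent of $a$,
$$\sum_{j\le k}(\mu_j-\Lambda_j)=\frac{\epsilon^2}3\big(\kappa^2+O(\sqrt a)+o(1)\big)\sum_{j\le k}\mu_j^2.$$

*Proof.* Put $\mu=\mu_k$, $t_0=a^{1/4}\epsilon$ and $S(t)=-\sum_{j\le k}\log\sigma_j(K_t)$. By (12),
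$$S(t_0)=t_0\sum_{j\le k}\mu_j+O(a^{3/4}\epsilon^3k\mu^2).$$
For $t\in[t_0,\epsilon]$, let $u_1,\dots,u_k$ be the leading orthonormal eigenfunctions of $K_t$, with eigenvalues $\sigma_j$, and let $\Pi_t$ project onto their span. The family $K_t$ is analytic in $t$. So, for all but finitely many $t$,
$$S'(t)=-\sum_{j\le k}\langle u_j,\partial_tK_tu_j\rangle/\sigma_j.$$
Set $\ell=2t\mu$. By (12), $\sigma_k=e^{-(1+O(a))t\mu}\ge e^{-\ell}$, and hence $\|u_j\|_{t,\ell}^2\le2\sigma_j$.

*The leading part of $R_t$.* Let $\nabla_1,\dots,\nabla_m$ be the ambient components of the tangential gradient, and define
$$B=\sum_{i_1,\dots,i_4}(\partial_{i_1}\partial_{i_2}F\cdot\partial_{i_3}\partial_{i_4}F)\,\nabla_{i_1}\nabla_{i_2}\nabla_{i_3}\nabla_{i_4}.$$
Its principal symbol is $|\mathrm{II}(\xi,\xi)|^2$. With $v=x-y$, we have $\nabla K_t=-(v-\mathbf n)K_t/2t$. Also, $\mathbf n$ equals $\frac12D^2F(x)[v,v]$ plus a cubic in $v$ with coefficients in $\mathcal A$.

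Both $R_t/K_t$ and $t^2(B_xK_t)/K_t$ therefore have the leading term $|D^2F[v,v]|^2/16t^2$. Their difference is a finite sum of terms $t^{-n}b\,v^\alpha$ with $b\in\mathcal A$. In each term, either $n=2$ and $|\alpha|\ge5$, or $n=1$ and $|\alpha|\ge2$, or $n\le0$. By (13) and Lemma 3.2,
$$S'(t)=\operatorname{Tr}(\Pi_tA)-t^2\operatorname{Tr}(\Pi_tB)+O\big(k(\ell+\sqrt a\,\ell^2)\big).\tag{20}$$

*The two traces.* Take $\delta=C_1a$, with $C_1$ large. Since $\|u_j\|_{\mathcal H_t}^2=1/\sigma_j$, (15) gives
$$\|\mathbf 1_{\{A>(1+\delta)\mu\}}u_j\|^2\le2e^{-\delta t\mu/2}.$$
For $\mu_i\le(1-\delta)\mu$, inverting (11) gives
$$\|(I-\Pi_t)\psi_i\|^2\le(\sigma_k+e^{-\ell})\langle\psi_i,(K_t+e^{-\ell})^{-1}\psi_i\rangle\le2e^{-\delta t\mu/2}.$$
Both bounds are exponentially small in $1/\epsilon$. The first remains so after applying any fixed power of $A$, by interpolation with (16).

The weights $w_i=\|\Pi_t\psi_i\|^2\in[0,1]$ sum to $k$. By (5), only $O(ak)$ eigenvalues lie within $\delta\mu$ of $\mu$. Hence
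$$\operatorname{Tr}(\Pi_tA)-\sum_{j\le k}\mu_j=\sum_i|\mu_i-\mu|\,|w_i-\mathbf 1_{i\le k}|=O(a^2k\mu).$$

Let $\Pi'=\mathbf 1_{\{A\le(1+\delta)\mu\}}$. The operator $\Pi'-\Pi'\Pi_t\Pi'$ is positive semi-definite with trace $O(ak)$, and $\|\Pi'B\Pi'\|\le C\mu^2$. It follows that
$$\operatorname{Tr}(\Pi_tB)=\sum_{j\le k}\langle\psi_j,B\psi_j\rangle+O(ak\mu^2).$$
For a fourth-order differential operator, the microlocal Weyl law [Zw, Ch. 15] states that $\sum_{j\le k}\langle\psi_j,B\psi_j\rangle/\sum_{j\le k}\mu_j^2$ tends to the average of its principal symbol over the unit cosphere bundle. Here that average is $\kappa^2$.

Insert these estimates in (20) and integrate over $[t_0,\epsilon]$. The claim follows because $\ell\to\infty$, $\ell\le2\epsilon\mu$, and $\sum_{j\le k}\mu_j^2$ is comparable to $k\mu^2$. ∎

*Proof of Theorem 6.1.* Suppose $\epsilon N^{1/d}\to0$. Theorem 5.5 gives convergence for uniform $p$. For any other $p$, it gives $\lambda_N/\mu_N\to(p_{\max}\mathrm{Vol}(\mathcal M))^{2/d}>1$.

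Otherwise, pass to a subsequence on which $\epsilon N^{1/d}$ is bounded below. Fix a small $a$ and take $k$ as in Proposition 6.2. The sum there is at least $cak\mu_k$, while each term is at most $Ca\mu_k$ by (12). So some $j\in[c'k,k]$ satisfies $\Lambda_j\le(1-c'a)\mu_j$, with $c'>0$ independent of $a$.

Let $u_1,\dots,u_j$ be the leading eigenfunctions of $K_\epsilon$, and put $\xi_i=p(x_i)^{-1/2}(u_1(x_i),\dots,u_j(x_i))$. By (16), $|\xi_i|^2\le Ck\le\tau N$, where $\tau=C'a^{d/2}$. By Lemma 2.2 2), the expected number of eigenvalues of $G$ below $1/2$ is at most $je^{-1/(8\tau)}$. With probability at least $3/4$, we therefore have
$$\sigma_{j'}(T_N)\ge\tfrac12\sigma_j(K_\epsilon),\qquad j'=\lceil(1-4e^{-1/(8\tau)})j\rceil.$$
By (17), $\lambda_{j'}\le\Lambda_j+C/\epsilon$. Now $1/\epsilon=o(\mu_j)$, and $e^{-1/(8\tau)}/a\to0$ as $a\to0$. For small fixed $a$ and large $N$, Weyl's law gives $\lambda_{j'}\le(1-c'a/2)\mu_{j'}$ with probability at least $1/2$. ∎

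### 6.2 Regularity of the manifold

**Proposition 6.3.** For every $d$ there is a $C^\infty$ torus $\mathcal M\subset\mathbb R^{2d+1}$ with the following property. Take uniform samples and $\epsilon=N^{-\alpha}$, where $1/d<\alpha<2/d$. Along a sequence of values of $N$, w.h.p. some $2\le k\le N$ has $\lambda_k\le(2/3)^{2/d}\mu_k$.

*Proof.* Put $\omega_j=2^{2^j}$ and $a_j=e^{-\log^2\omega_j}$. Let $\mathcal M$ be the graph of the smooth function
$$z(\theta)=\sum_{j\ge j_0}a_j\cos(\omega_j\theta_1)$$
over the flat torus $(S^1)^d\subset\mathbb R^{2d}$. Choose $j_0$ so that the volume density of the graph is at most $1.1$. Take $N=\lceil\omega_j^d\log^2\omega_j\rceil$ and $\Lambda=\omega_j/3$. Let $z_{<j}$ be the partial sum of $z$ before the $j$-th term.

For real trigonometric polynomials $f,g$ of frequency at most $\Lambda$, consider
$$\Psi=e^{-z^2}\big(f+a_j^{-1}(z-z_{<j})g\big).$$
On $\mathcal M$, this equals $e^{-z^2}(f+(\cos\omega_j\theta_1+o(1))g)$. The functions $f$ and $g\cos\omega_j\theta_1$ have disjoint spectra, so $\|\Psi\|^2$ is comparable to $\|f\|^2+\|g\|^2$. These functions $\Psi$ form a space of dimension $k=(2+o(1))c_d(2\pi\Lambda)^d$, on which $\|\Psi\|_\infty^2\le Ck\|\Psi\|^2$.

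The Gaussian kernel on $(S^1)^d\times\mathbb R$ is a tensor product. Characters diagonalize its first factor. By Theorem 3.1, those of frequency at most $\Lambda+\omega_{j-1}$ have eigenvalues at least $e^{-(1+o(1))\epsilon\Lambda^2}$. For the second factor, $e^{-z^2}$ and $ze^{-z^2}$ have norms polynomial in $1/\epsilon$. Since $\epsilon\Lambda^2$ exceeds a positive power of $N$, the factor $a_j^{-1}$ is negligible, and
$$\|\Psi\|_{\mathcal H_\epsilon}^2\le e^{(1+o(1))\epsilon\Lambda^2}\|\Psi\|^2.$$

Since $k\log N=o(N)$, Lemma 2.2 1) gives $|\rho_X\Psi|^2\ge cN\|\Psi\|^2$ on this space w.h.p. By min-max and (4), $\lambda_k\le(1+o(1))\Lambda^2$. But (5) gives $\mu_k\ge(2/1.1-o(1))^{2/d}\Lambda^2$. ∎

## 7 Discussion

The results concern exact data and exact arithmetic. The smallest eigenvalues of $P$ are super-polynomially small, and Proposition 6.3 shows that they react to very small perturbations of the manifold.

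For $k\to\infty$, relative convergence amounts to a Weyl law for the matrix. Theorem 4.1 is finer: its deterministic error is below the relative Weyl remainder $O(\mu_k^{-1/2})$ when $k\ll\epsilon^{-2d/3}$.

Several questions remain. We have not optimized the factor $(\log N)^5$ in (1), and we give no rate for $k$ beyond $N/\log N$. Proposition 5.7 locates eigenvectors in frequency bands but does not identify them individually. At the critical scale $\epsilon\sim N^{-1/d}$, curvature and sampling act together, and we do not know the limiting spectrum.

## Appendix A: Proof of Lemma 4.2

Put $h=\sqrt\epsilon$, and let $B(x,h)$ denote a geodesic ball. For smooth $f$, define
$$f^\sharp(x)=\max_{1\le j\le d}\ \sup_{B(x,h)}h^j|\nabla^jf|.$$

**Quadrature.** Take a partition of unity $\{\chi_a\}$ subordinate to balls $B_a$ of radius $h/2$, with bounded overlap. Give the Sobolev space $H^d(B_a)$ the norm obtained by rescaling $B_a$ to unit size. The functional $f\mapsto\chi_a(x_i)f(x_i)$ then has norm at most $C\mathbf 1_{\{x_i\in B_a\}}$.

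Bernstein's inequality holds in Hilbert spaces [Pi]. If centered i.i.d. vectors have norm at most $M$ and second moment at most $w$, their average exceeds $s$ in norm with probability at most $2\exp(-Ns^2/(2w+2Ms/3))$. Apply this with $w=Ch^d$ and sum over $a$. W.h.p., for all smooth $f$ at once,
$$\Big|\frac1N\sum_if(x_i)-\int fp\,dV\Big|\le C\,\mathrm{Err}\int(|f|+f^\sharp)\,dV.$$

Let $D(x)=\sum_iK_\epsilon(x,x_i)$. Apply the last bound to the $x$-derivatives of $K_\epsilon(x,\cdot)$, and use the standard expansion $K_\epsilon p=p+O(\epsilon)$, valid in every $C^j$. This gives $h^j|\nabla^j(D/Np-1)|\le C_j\mathrm{Err}$. Consequently $\nu=\sum_i\delta_{x_i}/D_i$ satisfies
$$\Big|\int f\,d\nu-\int f\,dV\Big|\le C\,\mathrm{Err}\int(|f|+f^\sharp)\,dV.\tag{A.1}$$
In particular, $\nu(B(x,h))\le Ch^d$. Also, for fixed $s>0$, the function $\int K_{s\epsilon}(\cdot,y)d\nu(y)$ equals $1+O(\mathrm{Err})$ and has $j$-th derivatives $O(h^{-j})$. This proves both degree estimates.

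**Forms.** The number $1-\sigma_k(P)$ is the $k$-th min-max value of $\mathcal E/\mathcal B$, where
$$\mathcal E(f)=\frac12\iint K_\epsilon(x,y)(f(x)-f(y))^2d\nu\,d\nu,\qquad\mathcal B(f)=\iint K_\epsilon(x,y)f(x)^2d\nu\,d\nu.$$
We claim that, for smooth $f$,
$$|\mathcal E(f)-\langle f,(I-Q_\epsilon)f\rangle|\le C\,\mathrm{Err}\,\|f^\sharp\|^2,\qquad|\mathcal B(f)-\|f\|^2|\le C\,\mathrm{Err}\,(\|f\|^2+\|f^\sharp\|^2).\tag{A.2}$$
The second bound is (A.1) applied to $f^2$.

For the first, let $r$ be the geodesic distance from $x$ to $y$. The mean value theorem gives
$$(f(x)-f(y))^2\le C(r/h)^2h^{-d}\int_{B(x,r+h)}(f^\sharp)^2dV.$$
Hence $K_{3\epsilon}(x,y)\big[(f(x)-f(y))^2+f^\sharp(x)^2\big]$ has integral at most $C\|f^\sharp\|^2$ against both $dV(x)d\nu(y)$ and $dV(x)dV(y)$. Applying (A.1) in one variable at a time replaces $\nu$ by $dV$ in $\mathcal E$, within the claimed error.

By [CW, Theorem 2.1], the heat kernel satisfies
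$$H_t=(4\pi t)^{-d/2}e^{-r^2/4t}(1+O(r^2+t))+O(t^n)$$
near the diagonal for every $n$, and $H_t\le Ct^{-d/2}e^{-r^2/5t}$ everywhere. Splitting at $|x-y|^2=10\epsilon\log(1/\epsilon)$ gives $|H_\epsilon-K_\epsilon|\le C\epsilon K_{3\epsilon}$. We may therefore replace $K_\epsilon$ by $H_\epsilon$, which proves (A.2).

**UB.** Suppose $k\ge2$ and $\epsilon\mu_k\le1$. On $\mathrm{span}\{\psi_1,\dots,\psi_k\}$, elliptic regularity and Sobolev embedding on balls of radius $h$ give $\|f^\sharp\|^2\le C\epsilon\mu_k\|f\|^2$. By (A.2),
$$1-\sigma_k(P)\le(1+C\,\mathrm{Err})(1-e^{-\epsilon\mu_k}).$$
In particular, $\sigma_k(P)\ge1/4$.

**LB.** Let $u$ lie in the span of the first $k$ eigenvectors of $P$. Put $w=P^{-1}u$, so that $\mathcal E(w)\le16\,\mathcal E(u)$. The function
$$f(x)=\frac{\int K_\epsilon(x,y)w(y)\,d\nu(y)}{\int K_\epsilon(x,y)\,d\nu(y)}$$
depends linearly on $u$ and satisfies $\rho_Xf=u$.

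Derivatives of $f$ do not change when a constant $c$ is subtracted from $w$. Gaussian derivative bounds and Cauchy–Schwarz give
$$f^\sharp(x)^2\le C\Big(\int K_{1.1\epsilon}(x,y)|w(y)-c|\,d\nu(y)\Big)^2\le C\int K_{0.6\epsilon}(x,y)(w(y)-c)^2d\nu(y).$$
Take $c=w(y')$, average against $K_{0.2\epsilon}(x,y')d\nu(y')$, and integrate in $x$. Completing the square shows that
$$\int K_{0.6\epsilon}(x,y)K_{0.2\epsilon}(x,y')\,dV(x)\le CK_\epsilon(y,y').$$
Therefore $\|f^\sharp\|^2\le C\mathcal E(w)\le C\mathcal E(u)$. By (A.2) and the min-max principle for $I-Q_\epsilon$,
$$1-e^{-\epsilon\mu_k}\le(1+C\,\mathrm{Err})(1-\sigma_k(P)).$$
Since $\epsilon\mu_k\le1$, the UB and LB together give $|\lambda_k-\mu_k|\le C\,\mathrm{Err}\,\mu_k$. ∎
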